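# The Price of Convexity in High-Order Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-th order methods replace their objective by a version smoothed at some scale $\delta$. Positive kernels preserve convexity and have error $\delta^2$. The signed kernels used by Bach and Perchet have error $\delta^\beta$ on $\beta$-smooth functions, but destroy convexity. We ask how accurate a smoothing can be if it has to remain convex. For functions with four bounded derivatives, in dimension at least five, the optimal order is exactly three. As a consequence, convex polynomials of degree $n$ approximate such functions at the worst-case rate $n^{-3+o(1)}$, where the best known rate was $n^{-2}$. We give upper and lower bounds for every $\beta\ge3$. Finally, if the gradient of the smoothed function must also be estimated without bias from a bounded number of noisy values, the optimal order is exactly $\max\{2,\beta-2\}$.

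## 1. Introduction

Most gradient estimates built from function values are exact stochastic gradients of a smoothed objective $\hat f_\delta$. When $\hat f_\delta$ is convex, stochastic gradient descent minimizes it, and the only bias is the distance from $\hat f_\delta$ to $f$.

Bach and Perchet (2016) make this distance $O(\delta^\beta)$ for $\beta$-smooth functions. They observe that their $\hat f_\delta$ is convex for $\beta=2$, but not in general for $\beta\ge3$, where their analysis loses a power of $\delta$. Is this a defect of their kernel, or does convexity itself have a price? We compare three requirements on a smoothing $g$ of a convex function $f$:

- *Unconstrained smoothing*: $g$ varies only at scales larger than $\delta$.
- *Convex smoothing*: in addition, $g$ is convex. It may depend on $f$ in any way.
- *Estimable convex smoothing*: $g$ is convex, and a bounded number of noisy values of $f$ give an unbiased estimate of $\nabla g$ with second moment $O(\delta^{-2})$.

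Figure 1 lists the orders $\gamma$ in the error bound $\delta^{\gamma}$, with the notation
$$\gamma_-=\beta-\frac{2(\beta-2)}{\min\{\beta,4\}},\qquad \gamma_+=\beta-\frac{2(\beta-2)}{\max\{\beta,4\}}.$$
For $\beta=4$ and $d\ge5$, the three requirements have optimal orders $4$, $3$ and $2$.

| | $\beta=3$ | $\beta=4$ | $\beta=5$ | any $\beta\ge3$ |
|---|---|---|---|---|
| Unconstrained (classical, exact) | 3 | 4 | 5 | $\beta$ |
| Convex, known constructions | 2 | 2 | 3 | $\max\{2,\beta-2\}$ |
| Convex, attained here | 7/3 | **3** | 7/2 | $\gamma_-$ |
| Convex, cannot be exceeded if $d\ge5$ | 5/2 | **3** | 19/5 | $\gamma_+$ |
| Estimable convex (exact) | 2 | 2 | 3 | $\max\{2,\beta-2\}$ |

*Figure 1: Orders of smoothing, up to factors $\delta^{o(1)}$. The last three rows are proved in this paper.*

### 1.1 Smoothness assumption

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\|\cdot\|_A$ be the supremum norm on a set $A$. For an integer $\beta\ge2$, let $\mathcal F_\beta$ be the set of convex $C^\beta$ functions on $2B$ whose derivatives of orders $0,\dots,\beta$ have operator norm at most one. Constants $c,C$ may depend on $d$, $\beta$, orders of differentiation and fixed exponents, but not on $f$ or $\delta$.

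A smooth function $g$ has *resolution* $\delta$ if $\|g^{(m)}\|_B\le C_m\delta^{-m}$ for all $m\ge1$, for a fixed sequence $(C_m)$. The *optimal order* of convex smoothing is the supremum of those $\gamma$ such that, for some such sequence, every $f\in\mathcal F_\beta$ is within $C\delta^\gamma$ on $B$ of a convex function of resolution $\delta$.

We extend $f$ from $B$ to $\mathbb R^d$ as $\chi f+C\vartheta(|x|)$. Here $\chi$ is a smooth cutoff, equal to one on $\frac32B$ and supported inside $2B$. The smooth function $\vartheta$ vanishes on $[0,1]$, has $\vartheta''>0$ on $(1,3)$, and is affine afterwards. For $C$ large, the extension is convex and has bounded derivatives of orders $1,\dots,\beta$.

A *kernel of order $\ell$* is a smooth, compactly supported $K$ with integral one and vanishing moments of degrees $1,\dots,\ell-1$. We set $K_\delta=\delta^{-d}K(\cdot/\delta)$ and $\hat f_\delta=K_\delta*f$, using the extension of $f$. Unless stated otherwise, $\ell=\beta$. The smoothing of Bach and Perchet has this form when their weight $k(r)$ is smooth and vanishes near $0$ and $\pm1$. Taylor's formula gives
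$$\|\hat f_\delta^{(j)}-f^{(j)}\|_\infty\le C\delta^{\beta-j},\qquad j=0,1,2. \tag{1}$$

### 1.2 Related work

Smoothing by a positive kernel underlies the methods of Nemirovsky and Yudin (1983) and Flaxman et al. (2005). High-order kernels were brought to optimization by Polyak and Tsybakov (1990). Like Bach and Perchet, Akhavan et al. (2020) reserve the convex-surrogate argument for $\beta=2$. Hu et al. (2016) abstract that argument as a "type-II oracle" and study what can be achieved given such an oracle. Section 4 determines which oracles with a single convex surrogate can be built from noisy values.

Convex smoothing is closely tied to approximation by convex polynomials. In one variable, convexity costs nothing and the rate is $n^{-\beta}$ (see Kopotun et al., 2011). In several variables, Shvedov (1982) proved a first-order estimate. Bondarenko, Prymak and Shevchuk (2026) recently proved a second-order estimate on the ball, which gives the rate $n^{-2}$. Unlike us, they need $f$ only on the ball itself. Adding a quadratic to an unconstrained approximant, a device going back to Shisha (1965), gives order $\beta-2$. We know of no published multivariate rate better than these.

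Our construction uses the Legendre transform of a log-Laplace transform, as does the entropic barrier of Bubeck and Eldan (2015). Adding and then removing a quadratic is in the spirit of Lasry and Lions (1986). The comparison of variances in Appendix A.1 is the perturbation argument of Holley and Stroock (1987).

## 2. Smoothing Lemma

Let $F$ be a smooth, possibly non-convex, approximation of a convex function $f$.

**Restoring convexity.** Given $\lambda,\eta\in(0,1]$, define
$$W(x)=F(x)+\tfrac\lambda2|x|^2,\qquad \Lambda(p)=\eta\log\int e^{(\langle p,y\rangle-W(y))/\eta}\,dy,\qquad \Lambda^*(x)=\sup_p\ \langle p,x\rangle-\Lambda(p).$$
The Hessian of $\Lambda$ is a covariance matrix divided by $\eta$. It can therefore be controlled through the values of $F-f$, without any use of their derivatives.

**Keeping the resolution.** The quadratic term prevents this transform from creating fine oscillations where $\nabla^2F$ degenerates. The relevant quantity is the Bregman divergence
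$$D(x,v)=W(x+v)-W(x)-\langle\nabla W(x),v\rangle.$$
The following lemma is proved in Appendix A.1.

**Lemma 1.** *Let $f$ be convex and $C^2$ on $\mathbb R^d$, and let $\|F-f\|_\infty\le\rho\le\eta$. Assume that for all $x$, $v$ and $j\ge1$,*
$$\tfrac\lambda4|v|^2-A_0\eta\le D(x,v)\le A_0|v|^2,\qquad \|\partial_x^jD(x,v)\|\le A_j\delta^{-j}\big(|D(x,v)|+\eta\big). \tag{2}$$
*Then $g=\Lambda^*-\frac\lambda2e^{-2\rho/\eta}|x|^2$ is convex. Moreover, $\Lambda^*=W+\eta u$, where $\|u\|_\infty\le C\log\frac2{\lambda\eta}$ and $\|u^{(m)}\|_\infty\le C_m\delta^{-m}$ for $m\ge1$. The constants depend only on $d$ and $(A_j)$. In particular,*
$$\|g-f\|_B\le C\eta\log\frac2{\lambda\eta}+\frac{\lambda\rho}{\eta}. \tag{3}$$

## 3. Convex Smoothing

### 3.1 Upper Bound

We apply Lemma 1 to $F=\hat f_\delta$ (see Appendix B.1).

**Proposition 2 (Convex, upper bound).** *Let $d\ge1$ and $\beta\ge3$. For every $f\in\mathcal F_\beta$ and $\delta\in(0,1]$, there is a convex $g$ of resolution $\delta$ with*
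$$\|g-f\|_B\le C\delta^{\gamma_-}\log(2/\delta).$$

- **The case $\beta=4$.** Condition (2) holds with $\lambda$ of order $\delta^2$, and $\rho$ is of order $\delta^4$. The two terms of (3) balance at $\eta=\delta^3$.
- **Range of the improvement.** The order $\gamma_-$ exceeds $\max\{2,\beta-2\}$ for $\beta=3,4,5$. For $\beta\ge6$, adding a quadratic to $\hat f_\delta$ is at least as good.

### 3.2 Lower Bound

The hard function is nearly affine along a family of lines, indexed by a thin rational curve. It carries a smooth oscillation of wavelength $S$. On the lines, this oscillation is cancelled by a much smaller term that varies at a finer scale $w$. A convex function of coarse resolution cannot reproduce the small term, so it must give up part of the large one. The next lemma, proved in Appendix A.2, makes this precise.

**Lemma 3.** *Let $d=5$ and $m\ge3$. There is $c_m>0$ such that, whenever $0<w\le S\le c_m$ and $0<\kappa\le c_m$, some smooth convex $f$ on $2B$ has the following properties.*

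*(a) If $\kappa S^{4-\beta}\le1$ and $\kappa S^4w^{2-\beta}\le1$, then $f/C\in\mathcal F_\beta$.*

*(b) There is $f_0$ with $\|f-f_0\|_{2B}\le C\kappa S^4w^2$ and $\|f_0^{(j)}\|_{2B}\le C_jS^{-j}$ for all $j$.*

*(c) Every convex $C^m$ function $g$ on $\frac12B$ satisfies*
$$\|g-f\|_{B/2}+S^{-2}w^m\|g^{(m)}\|_{B/2}\ \ge\ c_m\,\kappa S^2w^2.$$

**Proposition 4 (Convex, lower bound).** *Let $d\ge5$, $\beta\ge3$ and $\nu>0$, and fix $(C_m)$. For all small $\delta$, there is $f\in\mathcal F_\beta$ such that every convex $g$ of resolution $\delta$ satisfies*
$$\|g-f\|_B\ge c\,\delta^{\gamma_++\nu}.$$
*The bounds on the derivatives of $g$ are needed only on $\frac12B$.*

Let $E_n(f)$ be the distance, in $\|\cdot\|_B$, from $f$ to the polynomials of degree at most $n$ that are convex on $B$.

**Corollary 5 (Four derivatives).** *For $\beta=4$ and $d\ge5$, the optimal order of convex smoothing is exactly $3$, and*
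$$\sup_{f\in\mathcal F_4}E_n(f)=n^{-3+o(1)}.$$
*For any $\beta\ge3$, $\sup_{\mathcal F_\beta}E_n$ is at most $n^{-\gamma_-+o(1)}$ in every dimension, and at least $n^{-\gamma_+-o(1)}$ if $d\ge5$.*

Both statements are proved in Appendix B.2.

## 4. Estimable Convex Smoothing

A *$q$-point estimator* is a randomized procedure, measurable in its input $x\in B$. It adaptively chooses $y_1,\dots,y_q\in2B$, observes $Y_i=f(y_i)+\varepsilon_i$ with independent standard Gaussian noises, and returns a vector $G(x)$. It may be nonlinear in the observations.

We say that it has *scale $\delta$ and error $\Delta$* if, for every $f\in\mathcal F_\beta$,

- $\mathbb E_f|G(x)|^2\le C\delta^{-2}$ for all $x\in B$, and
- $\mathbb E_fG=\nabla g_f$ for a convex function $g_f$ on $B$ with $\|g_f-f\|_B\le\Delta$.

**Proposition 6 (Estimable, convex).** *Let $d\ge1$, $\beta\ge2$ and $\gamma=\max\{2,\beta-2\}$. A one-point estimator achieves $\Delta\le C\delta^\gamma$. Conversely, for fixed $q$ and $\nu>0$ and all small $\delta$, every $q$-point estimator has $\Delta\ge c\,\delta^{\gamma+\nu}$.*

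The proof is in Appendix C.

- **Saturation.** Korovkin's saturation theorem limits positive linear operators to order two. Proposition 6 extends this limit to nonlinear adaptive estimators when $\beta\le4$.
- **Consequence for optimization.** Running $N$ stochastic gradient steps on a convex surrogate guarantees an error $O(\Delta+\delta^{-1}N^{-1/2})$. Order $\gamma$ thus yields the rate $N^{-\gamma/(2\gamma+2)}$. The rate of Bach and Perchet corresponds to $\gamma=\beta-1$. For every $\beta\ge4$, their non-convex surrogate therefore beats every guarantee of this form. This is a limit of the convex-surrogate argument and is not a minimax lower bound for optimization.

## 5. Refined Upper and Lower Bounds

On $\mathcal F_4$, the order three is one instance of a square-root law: a linear error $\rho$ becomes a convex error $\delta\sqrt\rho$. This law is sharp over a whole range of $\rho$ (see Appendix B.3).

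**Proposition 7 (Square-root law).** *Let $4\le\alpha<6$ be real, and use a kernel of order $\ell\ge4\alpha/(6-\alpha)$. If $f\in\mathcal F_4$ and $\|\hat f_\delta-f\|_\infty=O(\delta^\alpha)$, then some convex $g$ of resolution $\delta$ satisfies*
$$\|g-f\|_B\le C\delta^{1+\alpha/2}\log(2/\delta).$$
*If $d\ge5$ and $\nu>0$, then for all small $\delta$ there is such an $f$ for which every convex $g$ of resolution $\delta$ has $\|g-f\|_B\ge c\,\delta^{1+\alpha/2+\nu}$.*

## 6. Conclusion

The non-convexity of high-order smoothing can be partly repaired by a nonlinear transform, but not by an estimator using boundedly many noisy values. For $\beta=4$ and $d\ge5$, the repair costs exactly one derivative.

Three questions are left open. (a) For unrestricted convex smoothing, our two exponents meet only at $\beta=4$; for $\beta=3$, the order lies between $7/3$ and $5/2$. (b) The lower bound does not cover dimensions two to four. (c) We have not tracked the dependence of the constants on $d$ or $q$.

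## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

We use two facts about probability measures on $\mathbb R^d$.

- If the density is proportional to $e^{-U}$ with $\nabla^2U\succeq aI$, the covariance is at most $I/a$ (Brascamp and Lieb, 1976).
- If the measure is log-concave, every linear form $l$ satisfies $(\mathbb E|l|^k)^{1/k}\le Ck\,\mathbb E|l|$ (Borell, 1974).

**Convexity.** Let $\pi_p$ have density proportional to $e^{(\langle p,y\rangle-W(y))/\eta}$. Define $\tilde\pi_p$ in the same way, with $f$ in place of $F$. Then $\pi_p\le e^{2\rho/\eta}\tilde\pi_p$ and $\mathrm{Cov}(\tilde\pi_p)\preceq(\eta/\lambda)I$. A variance is at most the second moment about any point, so
$$\nabla^2\Lambda(p)=\mathrm{Cov}(\pi_p)/\eta\preceq\lambda^{-1}e^{2\rho/\eta}I.$$
Hence $\Lambda^*$ is $\lambda e^{-2\rho/\eta}$-strongly convex, and $g$ is convex.

**Size of $u$.** Put $V=D/\eta$. Substituting $y=x+v$ and $p=\nabla W(x)+\eta q$ gives $\Lambda^*=W+\eta u$, with
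$$u(x)=-\min_qL(x,q),\qquad L(x,q)=\log\int e^{\langle q,v\rangle-V(x,v)}\,dv.$$
By (2) and Gaussian integration,
$$L(x,q)\ge\frac d2\log\frac{\pi\eta}{A_0}+\frac{\eta|q|^2}{4A_0},\qquad L(x,0)\le A_0+\frac d2\log\frac{4\pi\eta}{\lambda}.$$
So the minimum is attained and $|u|\le C\log\frac2{\lambda\eta}$. Inequality (3) follows, since $1-e^{-2\rho/\eta}\le2\rho/\eta$.

By (2) and dominated convergence, $L$ is smooth. Since $\nabla_q^2L\succ0$, the minimizer and $u$ are smooth too.

**Moments.** Fix $x_0$, with minimizer $q_0$. Write $V_0=V(x_0,\cdot)$ and $U=V_0-\langle q_0,\cdot\rangle$. Expectations below are under the density proportional to $e^{-U}$, which has mean zero by optimality of $q_0$.

Since $\rho\le\eta$, the function $U$ is within $2$ of a convex function vanishing at $0$. Our density is thus within a factor $e^4$ of a log-concave one, and Borell's inequality holds for it with a larger constant. Also, $U(v/2)\le U(v)/2+3$, so
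$$\mathbb Ee^{U/2}=\frac{\int e^{-U/2}}{\int e^{-U}}\le e^3\,2^d.$$

We have $-\langle q_0,v\rangle=U-V_0\le U+A_0$, and $\langle q_0,v\rangle$ is centered. Therefore $\mathbb E|\langle q_0,v\rangle|\le C$, and Borell's inequality bounds all moments of $\langle q_0,v\rangle$. Since $-A_0\le V_0=U+\langle q_0,v\rangle$, all moments of $V_0$ are bounded as well. So are those of $\xi=\Sigma^{-1/2}v$, where $\Sigma$ is the covariance of $v$.

**Derivatives of $u$.** For $a,b\in\mathbb R^d$, let
$$H(a,b)=L(x_0+\delta a,\ q_0+\Sigma^{-1/2}b)-L(x_0,q_0)=\log\mathbb E\,e^{\langle b,\xi\rangle-V(x_0+\delta a,v)+V_0(v)}.$$
The exponent vanishes at $(0,0)$. By (2), each of its derivatives there is $O(1+|V_0|+|\xi|)$. Hence every derivative of $H$ at $(0,0)$ is bounded.

Moreover, $\nabla_bH(0,0)=0$ and $\nabla_b^2H(0,0)=I$. By implicit differentiation, the derivatives of $a\mapsto\min_bH(a,b)$ at $0$ are fixed polynomials in the derivatives of $H$ at $(0,0)$. This minimum equals $u(x_0)-u(x_0+\delta a)$, so $\|u^{(m)}(x_0)\|\le C_m\delta^{-m}$. ∎

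### A.2 Proof of Lemma 3

No constant in this proof depends on $w$, $S$ or $\kappa$. We use variables $x=(x_1,x_2)\in\mathbb R^2$ and $\zeta=(z,y)\in\mathbb R\times\mathbb C\simeq\mathbb R^3$.

Fix a smooth, compactly supported, real function $Q_0$ on $\mathbb C$ with $Q_0(y)=\mathrm{Re}(y^2)$ for $|y|\le1$. Put
$$h=Sw,\qquad \tau=\kappa S^2w^2,\qquad T(t)=\frac1{1+it},\qquad y_*(z)=hT(z/w),\qquad Q(y)=S^2Q_0(y/S).$$
Let $\phi=\Phi+R$, where
$$\Phi(x,\zeta)=(wx_2-zx_1)^2+|y(x_1+ix_2)-hx_1|^2,$$
$$R(x,\zeta)=\kappa S^2\cos(x_1/S)\,\big[Q(y)-Q(y_*(z))\big]+C_*\kappa^2h^2x_1^2 .$$

**Step 1: $\phi$ is convex in $x$.** Let $r=|y-y_*(z)|$ and $t=z/w$. Since $T$ is $1$-Lipschitz and $h\le w$,
$$\Phi((1,s),\zeta)=w^2(s-t)^2+(1+s^2)|y-hT(s)|^2\ge|hT(s)-hT(t)|^2+|y-hT(s)|^2\ge\frac{r^2}2 .$$
As $\Phi$ is a quadratic form in $x$, this gives $\nabla_x^2\Phi[v,v]\ge r^2v_1^2$.

Since $|\nabla Q(y)|\le C|y|$ and $|y_*|\le h$, for small $\kappa$ we have
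$$\kappa|Q(y)-Q(y_*)|\le C\kappa(r^2+hr)\le r^2+C^2\kappa^2h^2 .$$
Thus $\nabla^2_x\phi\succeq0$ if $2C_*\ge C^2$.

**Step 2: definition of $f$, and properties (a) and (b).** The two oscillating terms of $R$ are
$$\kappa S^4\cos(x_1/S)\,Q_0(y/S)\qquad\text{and}\qquad-\kappa S^4w^2\cos(x_1/S)\,\mathrm{Re}\big(T(z/w)^2\big). \tag{4}$$
Their derivatives of order $j$ are $O(\kappa S^{4-j})$ and $O(\kappa S^4w^{2-j})$ respectively.

As $\Phi$ is quadratic in $\zeta$, we can fix a constant $\theta\in(0,1]$ such that $\theta\|\nabla_\zeta^2\phi\|\le\frac12$ for $|x|\le2$ and all $\zeta$, with or without the second term of (4). For $\xi\in\mathbb R^3$, define
$$f(x,\xi)=\max_{\zeta}\ \Big\{\langle\xi,\zeta\rangle-\tfrac12|\zeta|^2+\theta\phi(x,\zeta)\Big\}. \tag{5}$$
By Step 1, $f$ is a maximum of convex functions of $(x,\xi)$, so it is convex.

The objective in (5) is $\frac12$-strongly concave in $\zeta$. Its maximizer $\zeta^*$ is bounded on $2B$ and satisfies
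$$\xi=\zeta^*-\theta\nabla_\zeta\phi(x,\zeta^*),\qquad \nabla f=\big(\theta\nabla_x\phi(x,\zeta^*),\ \zeta^*\big).$$
Under the conditions of (a), the derivatives of $\phi$ up to order $\beta$ are bounded on bounded sets. Implicit differentiation bounds those of $\zeta^*$ up to order $\beta-1$, and hence those of $f$ up to order $\beta$. This proves (a).

For (b), define $f_0$ by (5) with the second term of (4) deleted. Then $|f-f_0|\le\kappa S^4w^2$. The remaining terms have derivatives $O(S^{2-j})$ for $j\ge2$. By induction, the new maximizer has derivatives $O(S^{1-j})$ for $j\ge1$. This proves (b).

**Step 3: a change of variables.** Let $g$ be as in (c), and set
$$e=\|g-f\|_{B/2}+S^{-2}w^m\|g^{(m)}\|_{B/2}+(\kappa+S^2)\tau .$$
We work on the set where $|x|\le\frac14$, $|z|\le w$ and $|y|\le w$. Define
$$\Xi=\zeta-\theta\nabla_\zeta\Phi(x,\zeta),\qquad \psi_g(x,\zeta)=g(x,\Xi)-\langle\Xi,\zeta\rangle+\tfrac12|\zeta|^2-\theta\Phi(x,\zeta).$$
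Here $|\Xi|\le Cw$, so $(x,\Xi)\in\frac12B$.

When $\xi=\Xi$, the objective in (5) has gradient $\theta\nabla_\zeta R$ at $\zeta$, and $|\nabla_\zeta R|\le C\kappa S^2w$. Strong concavity then gives $0\le\psi_f-\theta R\le C\kappa S^2\tau$. The second term of (4) is $O(S^2\tau)$, and the last term of $R$ is $O(\kappa\tau)$. Therefore
$$\psi_g(x,\zeta)=\theta\tau\cos(x_1/S)\,\mathrm{Re}(y^2/w^2)+O(e). \tag{6}$$

**Step 4: three estimates on a Fourier coefficient.** Fix a smooth probability density $\omega$ supported in $|x|\le\frac18$. For $|t|\le1$ and complex $|Y|\le1$, let
$$J(t,Y)=\int\omega(x)\cos(x_1/S)\,\psi_g(x,wt,wY)\,dx.$$

First, (6) gives
$$J(t,Y)=a\tau\,\mathrm{Re}(Y^2)+O(e), \tag{7}$$
where $a=\theta\int\omega\cos^2(x_1/S)\,dx\ge\theta/4$ for small $S$.

Second, $\Xi$ is affine in $\zeta$, and the terms of $\psi_g$ not involving $g$ are quadratic in $\zeta$. So the Taylor polynomial $P$ of $J$, of degree $m-1$ in $(t,\mathrm{Re}\,Y,\mathrm{Im}\,Y)$, satisfies
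$$|J-P|\le Cw^m\|g^{(m)}\|_{B/2}\le CS^2e. \tag{8}$$

Third, we claim that
$$|J(t,ST(t))|\le CS^2e. \tag{9}$$
Write $\Phi=|A(\zeta)x|^2$, where the matrix $A(\zeta)$ is affine in $\zeta$. At $\zeta=(wt,hT(t))$, this matrix annihilates the vector $(1,t)$. Along any line with this direction, $\Phi$ is therefore constant and $\partial_{\zeta_k}\Phi=2\langle Ax,(\partial_{\zeta_k}A)x\rangle$ is affine. So $\Xi$ is affine along the line.

It follows that $\varphi(s)=\psi_g((s,st+s_0),\zeta)$ is convex. By (6), $|\varphi|\le Ce$, because $|y/w|\le S$. Convexity then bounds $|\varphi'|$ and $\int\varphi''$ by $Ce$ on the support of $\omega$. Two integrations by parts give
$$\Big|\int\omega\varphi\cos(s/S)\,ds\Big|\le S^2\int|(\omega\varphi)''|\,ds\le CS^2e.$$
Integrating over $s_0$ proves (9).

**Step 5: conclusion.** By (7), (8) and the equivalence of norms on polynomials of degree less than $m$, all coefficients of $P-a\tau\,\mathrm{Re}(Y^2)$ are $O(e)$.

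Substitute $Y=ST(t)$ in this polynomial. The terms of degree at least two in $Y$ contribute $O(S^2e)$. The others sum to an element $H$ of the finite-dimensional space
$$\mathcal H=\{p(t)/(1+t^2):\ \deg p\le m+1\}.$$
By (8) and (9),
$$\big\|H+a\tau S^2\,\mathrm{Re}(T^2)\big\|_{[-1,1]}\le CS^2e.$$
But $\mathrm{Re}(T^2)=(1-t^2)/(1+t^2)^2$ has double poles, so it lies at positive distance from $\mathcal H$. Hence $\tau\le C'e$, with $C'$ depending only on $m$. When $C'(\kappa+S^2)\le\frac12$, the last term of $e$ can be absorbed, and (c) follows. ∎

## Appendix B. Proofs for Convex Smoothing

### B.1 Proof of Proposition 2

We may assume that $\delta$ is small. Take $F=\hat f_\delta$. The upper bound on $D$ in (2) holds because $\nabla^2F$ is bounded. Next,
$$\partial_x^2D(\cdot,v)=K_\delta*\big[f^{(2)}(\cdot+v)-f^{(2)}-f^{(3)}v\big].$$
The bracket is $O(M)$, where $M=|v|$ if $\beta=3$ and $M=|v|^2$ if $\beta\ge4$. Putting further derivatives on the kernel gives
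$$\|\partial_x^jD\|\le C_j\delta^{2-j}M,\qquad j\ge2. \tag{10}$$

We now choose the parameters.

- If $\beta\ge4$, take $\rho=C\delta^\alpha$ and $\eta=\delta^{1+\alpha/2}$, with $\alpha=\beta$. Since $f\in\mathcal F_4$, (1) gives $\nabla^2F\succeq-C'\delta^2I$. With $\lambda=2C'\delta^2$, we get $D\ge\lambda|v|^2/4$.
- If $\beta=3$, take $\rho=C\delta^3$, $\eta=\delta^{7/3}$ and $\lambda=\delta^{5/3}$, so that $\delta^2=\sqrt{\lambda\eta}$. By (1) and the convexity of $f$, we get $D\ge\lambda|v|^2/2-C\delta^2|v|\ge\lambda|v|^2/4-A_0\eta$.

In both cases $\delta^2M\le C(|D|+\eta)$, so (10) gives (2) for $j\ge2$.

For $j=1$, the function $x\mapsto D(x,v)+A_0\eta$ is nonnegative on $\mathbb R^d$ and has Hessian $O(M)$. Glaeser's inequality, $|\nabla\varphi|^2\le2\|\nabla^2\varphi\|_\infty\varphi$ for $\varphi\ge0$, yields
$$|\partial_xD|^2\le CM(|D|+\eta)\le C\delta^{-2}(|D|+\eta)^2 .$$

Lemma 1 thus applies. In both cases $\lambda\rho/\eta\le C\eta$ and $\eta=\delta^{\gamma_-}$, so (3) is the announced bound. Finally, $g$ is the sum of $F$, $\eta u$ and a bounded multiple of $|x|^2$, so it has resolution $\delta$. ∎

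### B.2 Proofs of Proposition 4 and Corollary 5

It suffices to treat $d=5$, since $f$ can ignore the other coordinates. Let $b=\max\{\beta,4\}$, and take
$$w=\delta^{1+\nu/\beta},\qquad S=w^{(\beta-2)/b},\qquad \kappa=c_mS^{b-4}.$$
The conditions of Lemma 3(a) hold, and $\kappa S^2w^2=c_mw^{\gamma_+}$. For $g$ of resolution $\delta$, the second term in Lemma 3(c) is $O(w^{-2}\delta^{m\nu/\beta})$. This is $o(w^{\gamma_+})$ if $m$ is fixed large enough. Dividing $f$ by a constant proves Proposition 4.

The first assertion of Corollary 5 follows, because $\gamma_-=\gamma_+=3$ when $\beta=4$.

For the lower bound on $E_n$, it is enough to consider polynomials with $\|P\|_B\le2$. Bernstein's inequality on chords gives $\|P^{(m)}\|_{B/2}\le C_mn^m$, so Proposition 4 applies with $\delta=1/n$.

For the upper bound, take $g$ from Proposition 2 with $\delta=n^{-1+\nu}$. By simultaneous approximation (Bagby et al., 2002), some polynomial $P$ of degree at most $n$ satisfies
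$$\|g-P\|_{C^2(B)}\le C_mn^{2-m}\|g\|_{C^m(B)}\le C_mn^{2-m\nu}.$$
For $m$ large, this is $O(n^{-\beta})$. Then $P+Cn^{-\beta}|x|^2$ is convex on $B$ and has the required error, as $\nu$ is arbitrary. ∎

### B.3 Proof of Proposition 7

The first case of Appendix B.1 uses only that $f\in\mathcal F_4$ and $\|F-f\|_\infty=O(\delta^\alpha)$ with $\alpha\ge4$. This gives the upper bound.

For the lower bound, apply Lemma 3 with
$$w=\delta^{1+\nu/4},\qquad S=\delta^{(\alpha-2)/4},\qquad \kappa=(w/\delta)^2 .$$
Property (a) applies with $\beta=4$. By (b), the extension of $f$ is within $C\delta^\alpha$ of a function whose derivative of order $\ell$ is $O(S^{-\ell})$. Hence
$$\|\hat f_\delta-f\|_\infty\le C\delta^\alpha+C(\delta/S)^\ell\le C\delta^\alpha .$$
Since $\kappa S^2w^2=\delta^{1+\alpha/2+\nu}$, property (c) with $m$ large gives the claim. ∎

## Appendix C. Proof of Proposition 6

**Upper bound.** Use the estimator $G=(d/\delta)\,Yk(r)u$ of Bach and Perchet (2016, Section 2). Here $Y$ is the noisy value at $x+\delta ru$, with $r$ uniform on $[-1,1]$ and $u$ uniform on the unit sphere. Its mean is the gradient of $\mathbb E[f(x+\delta rv)\,rk(r)]$, with $v$ uniform on $B$.

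For $k(r)=3r$, this function is convex and within $C\delta^2$ of $f$. For their weight of order $\beta$, it satisfies (1) on $B$. Adding $C\delta^{\beta-2}x$ to $G$ then makes it convex, with error $O(\delta^{\beta-2})$.

**Smooth dependence on $f$.** For the lower bound, we use functions of the first coordinate only, and points $x=(s,0,\dots,0)$. Let $\Gamma(f,s)$ be the first coordinate of $\mathbb E_fG(x)$. By a change of measure,
$$\Gamma(f,s)=\mathbb E_0\Big[G_1(x)\exp\sum_{i\le q}\big(f(y_i)Y_i-\tfrac12f(y_i)^2\big)\Big].$$
Under $\mathbb E_0$, the $Y_i$ are independent standard Gaussians. By the Cauchy–Schwarz inequality, $\Gamma(\cdot,s)$ is defined and smooth on $C[-2,2]$. Each of its differentials is $O(1/\delta)$ on bounded sets.

**An averaged curvature.** Fix a smooth probability density $\omega$ supported in $[-\frac12,\frac12]$. For $f\in C^1[-3,3]$, write $f_a=f(\cdot-a)$ and set
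$$I_f(t)=\int\omega(a)\,\Gamma(f_a,a+t)\,da=\int\omega(s-t)\,\Gamma(f_{s-t},s)\,ds,\qquad \mathcal C(f)=I_f'(0).$$
If all $f_a$ with $|a|\le\frac12$ belong to $\mathcal F_\beta$, the first expression is nondecreasing in $t$, so $\mathcal C(f)\ge0$. The second expression shows that the derivative exists and that, on bounded subsets of $C^1$,
$$|\mathcal C(f)-\mathcal C(\tilde f)|\le C\delta^{-1}\|f-\tilde f\|_{C^1}. \tag{11}$$

**Its value on quartics.** Let $\mathcal P$ be the space of polynomials of degree at most four. The set $\mathcal K=\mathcal P\cap\mathcal F_\beta$ is a convex body in $\mathcal P$. Define
$$Z(p,s)=\int_0^s\Gamma(p,t)\,dt-p(s)+p(0).$$
Then $|Z|\le2\Delta$ for $p\in\mathcal K$, and all derivatives of $Z$ in $p$ are $O(1/\delta)$ on bounded sets.

We may assume $\nu\le1$. Let $r=\delta^{\nu/2}$, and let $p$ be within $r$ of $\mathcal K$. Then $\mathcal K$ contains a ball of radius $r$ at distance $O(r)$ from $p$. On this ball, the Taylor polynomial of $Z(\cdot,s)$ at $p$, of degree $m-1$, is bounded by $2\Delta+Cr^m/\delta$. For $m$ large, equivalence of norms shows that $Z$ and its first two derivatives at $p$ are $O(\Delta')$, where
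$$\Delta'=\delta^{-\nu}\Delta+\delta^{\beta+1}.$$

By Fubini's theorem, $\int_0^tI_p$ equals $p(t)+\int\omega(s-t)Z(p_{s-t},s)\,ds$ up to a constant. Differentiating twice at $t=0$ gives
$$|\mathcal C(p)-p''(0)|\le C\Delta', \tag{12}$$
provided that all $p_a$ with $|a|\le\frac12$ are within $r$ of $\mathcal K$.

**A test function.** Choose a smooth, compactly supported $b$ such that $t^2-1+b''(t)\ge0$ for all $t$. For example, take $b(t)=\frac12t^2\chi_0(t/L)$, where $\chi_0$ is a cutoff equal to one on $[-1,1]$ and $L$ is large. For $w\le\delta$ and a small constant $c_0$, put
$$\sigma=c_0w^{\max\{\beta-4,0\}},\qquad p(y)=\sigma\Big(\frac{y^4}{12}-\frac{w^2y^2}2\Big),\qquad f(y)=p(y)+\sigma w^4b(y/w).$$
Each $f_a$ belongs to $\mathcal F_\beta$, and each $p_a$ is within $O(w^2)$ of $\mathcal K$. By (11) and (12),
$$0\le\mathcal C(f)\le-\sigma w^2+C\Delta'+C\sigma w^3/\delta .$$
Taking $w$ to be a small constant multiple of $\delta$ gives $\Delta'\ge c\,\sigma w^2\ge c\,\delta^{\max\{2,\beta-2\}}$. The term $\delta^{\beta+1}$ in $\Delta'$ is negligible, and the claim follows. ∎
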